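# The Exact Cost of Many Classes in Kernel-Based Multi-Category Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

A generalisation bound is derived for multi-category kernel classifiers with unpenalised offsets. Its leading term is the squared weight norm multiplied by the entropy of the way in which that norm is shared among the classes. This entropy replaces the factor $\log N$, where $N$ is the sample size, in the bound of Hill and Doucet (2007).

The leading term is shown to be exact, including its constant. Suppose there are $M$ classes and the normalised squared norm is at most $K$. As $\min(M,K)$ grows, the worst-case difference between risk and empirical margin risk is $(1+o(1))\sqrt{K\log\min(M,K)/(2N)}$ whenever this quantity tends to zero.

Exact results are also obtained for a prescribed empirical margin risk and for a prescribed division of the norm among the classes. For very small risks the bound remains optimal up to a constant factor.

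## 1. Introduction

An 'all-together' Support Vector machine controls all of its class scores through a single squared norm. Hill and Doucet (2007, Theorems 1 and 2, equation (55)) justify this with a generalisation bound. For weights $\mathbf w_m$, features of norm at most $\Lambda$, margin $\varepsilon$ and confidence $1-\delta$, it reads

$$R\le R_S^\varepsilon+\sqrt{\frac1{2N}\left[\frac{4c^2\Lambda^2\log(1+N)}{\varepsilon^2}\sum_{m=1}^{M-1}\|\mathbf w_m\|^2+\log\frac4{\varepsilon\delta}\right]}+\frac1N. \tag{1}$$

Here $R$ is the risk, $R_S^\varepsilon$ the empirical margin risk and $c$ an unspecified constant.

This work determines what the complexity term in (1) should be. Let $K=\Lambda^2\sum_m\|\mathbf w_m\|^2/(2\varepsilon^2)\ge1$, and let $k_\theta$ be the part of $K$ belonging to class $\theta$. The answer is

$$\mathcal E=\sum_\theta k_\theta\log\frac{K}{\max(k_\theta,1)}\ \le\ K\log\min(M,K).$$

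For every $\zeta>0$, the bracket in (1) can be replaced by $(1+\zeta)(\mathcal E+\log(1/\delta))+O_\zeta(K)$. The coefficient of $\mathcal E$ cannot be reduced below one. In particular, no bound of order $\sqrt{K/N}$ holds for all numbers of classes.

Section 2 sets up the problem and Section 3 reviews earlier bounds. The upper bound is proved in Section 4 and the matching lower bound in Section 5. Section 6 gives examples.

## 2. Setting up the Problem

Subsection 2.1 rewrites the geometric framework in terms of class scores, and Subsection 2.2 defines the quantities which enter the bounds. Logarithms are natural, and $C$ denotes an absolute constant which may change between occurrences.

### 2.1 From Class Targets to Class Scores

Let $\Theta$ be a set of $M\ge2$ classes. Hill and Doucet use unit target vectors $\mathbf y(\theta)\in\mathbb R^{M-1}$ which form a regular simplex, with edge length $d_M=\sqrt{2M/(M-1)}$. A classifier is $\mathbf f=\mathbf W\Phi+\mathbf b$, where $\Phi$ maps into the ball of radius $\Lambda$ in a separable Hilbert space $F$. An input of class $\vartheta$ meets the margin $\varepsilon$ if

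$$d_M^{-1}\,(\mathbf y(\vartheta)-\mathbf y(\theta))^T\mathbf f\ge\varepsilon\qquad\text{for all }\theta\ne\vartheta.$$

This is the margin of their optimisation problem. The margin in (1) differs from it by the factor $d_M/2\in(2^{-1/2},1]$.

Put $x=\Phi/\Lambda$ and $g_\theta=\mathbf y(\theta)^T\mathbf f/(d_M\varepsilon)$. Then

$$g_\theta(x)=\langle u_\theta,x\rangle+b_\theta,\qquad\|x\|\le1, \tag{2}$$

and the margin condition becomes $g_\vartheta-g_\theta\ge1$. Since $\sum_\theta\mathbf y(\theta)\mathbf y(\theta)^T=\frac M{M-1}\mathbf I$,

$$\sum_\theta\|u_\theta\|^2=\frac{\Lambda^2}{2\varepsilon^2}\sum_m\|\mathbf w_m\|^2.$$

We work with arbitrary *score systems* $g$ of the form (2), so a bound for all $g$ covers all $\mathbf f$ and $\varepsilon$ at once. Conversely, every score system comes from some $\mathbf f$ once the average score has been subtracted. Subtracting it preserves score differences and does not increase $\sum_\theta\|u_\theta\|^2$. Lower bounds in terms of the total norm therefore also hold in the simplex formulation.

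### 2.2 Risks and Class Entropy

Let $P$ be a distribution of pairs $z=(x,\vartheta)$, and let $P_N$ be the empirical distribution of $N$ independent draws. Expectations are written $P\phi$ and $P_N\phi$.

**Definition 1 (Risks)** *Let $\rho_g(z)=g_\vartheta(x)-\max_{\theta\ne\vartheta}g_\theta(x)$, $A_g=\{\rho_g\le0\}$ and $B_g=\{\rho_g<1\}$. The risk is $R=P(A_g)$ and the empirical margin risk is $R_S=P_N(B_g)$.*

**Definition 2 (Class Entropy Term)** *The profile of $g$ is the list $k_\theta=\|u_\theta\|^2$. Put*

$$K=\max\Big(1,\sum_\theta k_\theta\Big),\qquad\mathcal E=\sum_\theta k_\theta\log\frac K{\max(k_\theta,1)},\qquad M_*=\min(M,K).$$

Clearly $0\le\mathcal E\le K\log K$. When $K>1$, the ratio $\mathcal E/K$ is at most the Shannon entropy of $(k_\theta/K)$. Hence $\mathcal E\le K\log M_*$. The offsets $b_\theta$ are unrestricted.

## 3. Discussion of Previous Bounds

This Section reviews the closest results and identifies the ideas borrowed from them.

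### 3.1 Covering and Contraction Methods

Bound (1) removed a polynomial dependence on $M$ from that of Guermeur (2002). Its derivation omits the offset and applies Maurey's theorem to a map containing a minimum over classes, which is not linear. Nothing below relies on that derivation.

Vector contraction (Maurer, 2016) gives a gap of order $\sqrt{MK/N}$. Lei, Dogan, Zhou, and Kloft (2019) obtain $\sqrt{K/N}$ times a power of $\log(MN)$. Attias and Kontorovich (2024) bound the fat-shattering dimension of an aggregate of $M$ bounded affine functions by a quantity of order $K\log M$. Their matching lower bound is for the dimension-dependent problem without a norm constraint.

### 3.2 Randomisation Methods

Langford and Shawe-Taylor (2002) and McAllester (2003) perturb the weights by Gaussian noise and apply a PAC-Bayesian inequality. With many labels this gives a complexity term of order $K\log(MN/K)$ (McAllester, 2007). The sample size appears because the probability of a harmful perturbation is added to the bound, and so must be made very small (see Biggs & Guedj, 2022).

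Section 4 uses Gaussian perturbation with a different noise level for each class. It also uses a sequence of increasingly accurate perturbations. The general idea of combining PAC-Bayesian bounds with chaining is due to Audibert and Bousquet (2007).

### 3.3 The Two-Class Case

For $M=2$, Larsen and Schalburg (2025) prove a bound which matches the lower bound of Grønlund, Kamma, and Larsen (2020) up to constants. They observe that the errors of randomisation largely cancel between sample and population. Their decomposition is the first step of Lemma 4. They then apply contraction, whereas here the decomposition is iterated, which preserves the leading constant.

Bounds for a particular algorithm can be smaller than uniform ones, as Hanneke and Kontorovich (2026) show for the hard-margin machine. The present work, like (1), concerns bounds which hold for all classifiers simultaneously.

## 4. Generalisation Bounds

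Subsection 4.1 collects two tools. A randomised description of a classifier is built in Subsection 4.2, its errors are controlled in Subsection 4.3, and the bounds follow in Subsection 4.4.

### 4.1 Basic Definitions

Write $\mathrm{kl}(q\|p)=q\log\frac qp+(1-q)\log\frac{1-q}{1-p}$ and $V(p)=p(1-p)$. For $0\le q<p<1$ and $d=p-q$,

$$\mathrm{kl}(q\|p)=d^2\int_0^1\frac{t\,dt}{V(q+td)},\qquad\frac{d^2}{2p}\le\mathrm{kl}(q\|p)\le\frac{d^2}{V(p)}. \tag{3}$$

The identity follows by differentiating in $p$. The inequalities follow from $tV(p)\le V(q+td)\le p$.

**Lemma 1** *Let $0<\alpha<1$, $0\le q<p<1$ and $0\le q_1<p_1<1$. Suppose that $|q_1-q|$ and $|p_1-p|$ are at most $\alpha^2V(p)$, and that $p_1-q_1\ge(1-\alpha)(p-q)$. Then $\mathrm{kl}(q_1\|p_1)\ge(1-\alpha)^4\,\mathrm{kl}(q\|p)$.*

**Proof of Lemma 1**
The function $V$ is 1-Lipschitz, so for $t\ge\alpha$,

$$V(q_1+t(p_1-q_1))\le V(q+td)+\alpha^2V(p)\le(1+\alpha)V(q+td).$$

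In (3) the range $t\le\alpha$ contributes $\mathrm{kl}(q\|q+\alpha d)$, which is at most $\alpha\,\mathrm{kl}(q\|p)$ by convexity. The ratio of the two divergences is therefore at least $(1-\alpha)^3/(1+\alpha)\ge(1-\alpha)^4$. ∎

**Definition 3 (Random Test)** *A family of tests is a jointly measurable function $\psi_\omega(z)\in\{0,1\}$. A distribution $Q$ of $\omega$ has mean $\phi_Q(z)=Q\{\omega:\psi_\omega(z)=1\}$.*

The next statement is a standard form of the PAC-Bayesian theorem (Seeger, 2002; McAllester, 2003).

**Lemma 2** *Fix a family of tests, a prior $\pi$ and $\alpha,\delta\in(0,1)$. With probability at least $1-\delta$, every $Q$ satisfies*

$$(1-\alpha)N\,\mathrm{kl}(P_N\phi_Q\|P\phi_Q)\le\mathrm{KL}(Q\|\pi)+\log\frac2{\alpha\delta}.$$

**Proof of Lemma 2**
Let $X_\omega=N\,\mathrm{kl}(P_N\psi_\omega\|P\psi_\omega)$. Chernoff's bound gives $\Pr(X_\omega>t)\le2e^{-t}$, so $\mathbb E e^{(1-\alpha)X_\omega}\le2/\alpha$. By Markov's inequality, $\int e^{(1-\alpha)X_\omega}d\pi\le2/(\alpha\delta)$ with probability at least $1-\delta$. Now use the inequality $\int f\,dQ\le\mathrm{KL}(Q\|\pi)+\log\int e^fd\pi$ and the joint convexity of kl. ∎

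### 4.2 A Randomised Description of a Classifier

One competitor is enough to witness an error, whereas a correct decision must withstand all competitors. Nearly the whole margin can therefore be spent on the second requirement. This is the source of the constant one.

**Lemma 3** *Let $0<\alpha\le1/20$. There are a family of tests and a prior $\pi$ such that, for every $g$ and every integer $\lambda\ge1$, some $Q$ satisfies*

$$\phi_Q\ge1-e^{-\lambda}\ \text{ on }A_g,\qquad\phi_Q\le e^{-\lambda}\ \text{ outside }B_g,$$

$$\mathrm{KL}(Q\|\pi)\le(1-9\alpha)^{-2}\mathcal E+C\alpha^{-2}K\lambda.$$

**Proof of Lemma 3**

*Selecting classes.* Put $r_\theta=\|u_\theta\|$. Add a common constant to the offsets so that $\max_\theta(b_\theta-r_\theta)=0$. The largest score is then non-negative at every $x$, so every class attaining it belongs to $\Theta_1=\{\theta:|b_\theta|\le r_\theta\}$.

Call $\theta\in\Theta_1$ *small* if $r_\theta\le\alpha$. A small class has $|g_\theta|\le2\alpha$ everywhere. Let $J$ consist of the members of $\Theta_1$ which are not small, together with two small classes, or all of them if there are fewer than two. Then:

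(i) If $(x,\vartheta)\notin B_g$, then $\vartheta\in J$. Indeed $\vartheta\in\Theta_1$, and a small class left out of $J$ has a competitor within $4\alpha<1$.

(ii) If $(x,\vartheta)\in A_g$, then some $\theta\in J\setminus\{\vartheta\}$ has $g_\theta(x)\ge g_\vartheta(x)-4\alpha$. Indeed a class other than $\vartheta$ attains the largest score. If that class is not in $J$ then it is small, and one of the two small classes in $J$ can replace it.

For $\theta\in J$ put $n_\theta=\max(1,\lceil r_\theta/\alpha\rceil)$. Choose an integer $j_\theta\in[-n_\theta,n_\theta]$ with $|\alpha j_\theta-b_\theta|\le\alpha/2$. Note that

$$n_\theta^2\ge\max(k_\theta,1),\qquad|J|\le\sum_{\theta\in J}n_\theta^2\le4K/\alpha^2+2\le5K/\alpha^2. \tag{4}$$

*The prior.* To avoid paying for the names of the classes in $J$, the labels are hashed, in the manner of Bloom (1970). Draw independent positive integers $\lambda$ and $s$ with probabilities $2^{-\lambda}$ and $2^{-s}$, and put $T=3^\lambda s$. Draw independently a uniform map $a:\Theta\to\{1,\dots,T\}$ and a uniform $s$-element set $\mathcal I\subset\{1,\dots,T\}$. For each $i\in\mathcal I$, independently, draw

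- a positive integer $n_i$ with probability $2^{-n_i}$,
- a uniform integer $j_i\in[-n_i,n_i]$,
- a sequence $\xi_i$ of independent standard Gaussian variables.

Fix an orthonormal basis of $F$ and put $\xi_i(x)=\sum_l\xi_{il}x_l$. For each $x$ this series converges almost surely, and it is set to zero where it does not. With $D=\sum_in_i^2$, define

$$\frac1{2\sigma_i^2}=\frac{\log(D/n_i^2)}{(1-9\alpha)^2}+\frac\lambda{\alpha^2},\qquad G_i(x)=\sigma_i\xi_i(x)+\alpha j_i.$$

The test takes the value $0$ at $(x,\vartheta)$ exactly when $a(\vartheta)\in\mathcal I$ and $G_{a(\vartheta)}(x)-G_i(x)>7\alpha$ for every other $i\in\mathcal I$.

*The distribution $Q$.* Fix the given $\lambda$ and $s=|J|$. Condition $a$ to be injective on $J$, an event of probability at least $(2/3)^s$, and set $\mathcal I=a(J)$. For $\theta\in J$ and $i=a(\theta)$, take $(n_i,j_i)=(n_\theta,j_\theta)$ and shift the mean of $\xi_i$ to $u_\theta/\sigma_i$.

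The discrete variables contribute to $\mathrm{KL}(Q\|\pi)$ at most

$$(\lambda+s)\log2+s\log\tfrac32+s\log(3^\lambda e)+\sum_{\theta\in J}\log\big(2^{n_\theta}(2n_\theta+1)\big)\le CD\lambda.$$

The Gaussian shifts contribute $\sum_{\theta\in J}k_\theta/(2\sigma_{a(\theta)}^2)$. By (4) this is at most

$$(1-9\alpha)^{-2}\big(\mathcal E+K\log(5/\alpha^2)\big)+K\lambda/\alpha^2.$$

Together with $D\le5K/\alpha^2$, these estimates give the bound on the divergence.

*Accuracy.* Fix $(x,\vartheta)$ and condition on $a$. For $\theta\in J$, the value $G_{a(\theta)}(x)$ is within $\alpha/2$ of $g_\theta(x)+Z_\theta$, where $Z_\theta$ is a centred Gaussian variable of variance at most $\sigma_{a(\theta)}^2$. The bound $\Pr(Z\ge t)\le\frac12e^{-t^2/(2\sigma^2)}$ gives

$$\Pr(Z_\theta\ge\alpha)=\Pr(Z_\theta\le-\alpha)\le\tfrac12e^{-\lambda},\qquad\Pr(Z_\theta\ge1-9\alpha)\le\tfrac12e^{-\lambda}n_\theta^2/D.$$

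Outside $B_g$, we have $\vartheta\in J$ by (i). Except with probability $e^{-\lambda}$, both $Z_\vartheta>-\alpha$ and $Z_\theta<1-9\alpha$ for all $\theta\in J$. Every difference in the test then exceeds $1-2\alpha-(1-9\alpha)=7\alpha$, so the test is $0$.

On $A_g$ there are two cases. If $\vartheta\notin J$, then $a(\vartheta)\in\mathcal I$ has probability $3^{-\lambda}$. If $\vartheta\in J$, take $\theta$ from (ii). Except with probability $e^{-\lambda}$, both $Z_\vartheta<\alpha$ and $Z_\theta>-\alpha$. The corresponding difference is then less than $7\alpha$, so the test is $1$. ∎

### 4.3 Removing the Randomisation

Used directly, Lemma 3 adds an error $2e^{-\lambda}$ to the bound. The next lemma replaces this by an error which decreases with $N$ while $\lambda$ stays fixed.

**Lemma 4** *There are absolute constants $C,C_1\ge1$ such that, for $0<\alpha\le1/20$, the following holds with probability at least $1-\delta$. For every $g$ and every integer $\lambda\ge1$, put $\eta=e^{-\lambda}$ and*

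$$N\Delta=(1-9\alpha)^{-3}\big(\mathcal E+\log(1/\delta)\big)+C\alpha^{-2}K\lambda.$$

*Then there are $q_0,p_0\in[0,1]$ with*

$$\mathrm{kl}(q_0\|p_0)\le\Delta,\quad q_0\le R_S+\eta,\quad p_0\ge R-\eta,\quad R-R_S\le p_0-q_0+C_1\sqrt{\eta\Delta}.$$

**Proof of Lemma 4**
Enlarge the prior of Lemma 3 as follows. Draw $m\ge1$ with probability $2^{-m}$ and draw $m$ independent tests. Replace each by its complement with probability $1/2$, and multiply the results. We work on the event of Lemma 2 for this prior.

Fix $g$ and $\lambda$, and write $A=A_g$ and $B=B_g$. Let $\phi_i$ be the mean given by Lemma 3 with parameter $\lambda+2(i-1)$, and put $\eta_i=\eta e^{-2(i-1)}$. A *word of length $m$* is a product of $m$ factors, of which the $i$th is $\phi_i$ or $1-\phi_i$. The empty word is $1$.

A word $w$ of length $m\ge1$ is the mean of a product distribution. Its divergence from the enlarged prior is at most

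$$m\log4+m(1-9\alpha)^{-2}\mathcal E+Cm^2\alpha^{-2}K\lambda.$$

Hence $\mathrm{kl}(P_Nw\|Pw)\le m^2\Delta$, for a suitable constant in the definition of $\Delta$. Since $\mathrm{kl}(q\|p)\ge(\sqrt p-\sqrt q)^2$,

$$|Pw-P_Nw|\le2m\sqrt{\Delta\min(Pw,P_Nw)}+m^2\Delta. \tag{5}$$

Define the linear functionals

$$G^+(w)=P(w1_A)-P_N(w1_B),\qquad G^-(w)=P_N(w1_{B^c})-P(w1_{A^c}).$$

Their difference is $(P-P_N)w$. Consequently, for any $v$ and $\phi$,

$$G^+(v)=G^+(v(1-\phi))+G^-(v\phi)+(P-P_N)(v\phi), \tag{6}$$

$$G^-(v)=G^+(v(1-\phi))+G^-(v\phi)-(P-P_N)(v(1-\phi)). \tag{7}$$

Let $\Gamma_m$ be the largest of $0$, $G^+(w(1-\phi_m))$ and $G^-(w\phi_m)$, over words $w$ of length $m-1$. Lemma 3 gives $\Gamma_m\le\eta_m$. We claim that

$$\Gamma_m\le2\Gamma_{m+1}+4(m+1)\sqrt{\eta_m\Delta}. \tag{8}$$

This is immediate if $\eta_m\le(m+1)^2\Delta$, so assume the opposite.

First let $v=w(1-\phi_m)$ have $G^+(v)>0$. Then $P_N(v1_B)<P(v1_A)\le\eta_m$. As $\phi_{m+1}\le\eta_m$ outside $B$, it follows that $P_N(v\phi_{m+1})\le2\eta_m$. Use (6) with $\phi=\phi_{m+1}$.

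Next let $v=w\phi_m$ have $G^-(v)>0$. Then $P(v1_{A^c})<P_N(v1_{B^c})\le\eta_m$. As $1-\phi_{m+1}\le\eta_m$ on $A$, it follows that $P(v(1-\phi_{m+1}))\le2\eta_m$. Use (7) with $\phi=\phi_{m+1}$.

In both cases the first two terms sum to at most $2\Gamma_{m+1}$. By (5), the last is at most $(2\sqrt2+1)(m+1)\sqrt{\eta_m\Delta}$. This proves (8).

Since $2^m\eta_m\to0$, iterating (8) gives

$$\Gamma_1\le4\sqrt{\eta\Delta}\sum_{m\ge1}(m+1)(2/e)^{m-1},$$

and the series converges. Finally, (6) with $v=1$ gives $R-R_S\le(P-P_N)\phi_1+2\Gamma_1$. Take $p_0=P\phi_1$ and $q_0=P_N\phi_1$. ∎

### 4.4 Presentation of Bounds

**Theorem 1 (Class Entropy Bound)** *Let $0<\zeta\le1/2$ and $0<\delta<1$. For any $M$, $N$ and $P$, with probability at least $1-\delta$, every score system satisfies the following.*

*(a) Whenever $R_S\le q<p\le R$ and $p<1$,*

$$N\,\mathrm{kl}(q\|p)\le(1+\zeta)\Big(\mathcal E+\log\frac1\delta\Big)+\frac{CK}{\zeta^2}\log\frac1{\zeta p(1-p)}.$$

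*(b) The risk is bounded by*

$$R\le R_S+\sqrt{\frac1{2N}\left[(1+\zeta)\Big(\mathcal E+\log\frac1\delta\Big)+\frac{CK}{\zeta^2}\log\frac1\zeta\right]}.$$

*(c) Taking $\zeta=1/2$ and $\tau=\min\{1,\max(R_S,K/N)\}$,*

$$R\le R_S+C\big(\sqrt{R_S\Delta_*}+\Delta_*\big),\qquad\Delta_*=\frac{\mathcal E+K\log(e/\tau)+\log(1/\delta)}N.$$

**Proof of Theorem 1**
Apply Lemma 4 with $\alpha=\zeta/100$. This choice gives $(1-\alpha)^{-4}(1-9\alpha)^{-3}\le1+\zeta$.

For (a), take the least $\lambda$ with $\eta\le\alpha^2V(p)/C_1^2$, so that $\lambda\le C\log(1/(\zeta V(p)))$. Put $d=p-q$. If $\alpha d<C_1\sqrt{\eta\Delta}$, then (3) gives $\mathrm{kl}(q\|p)\le d^2/V(p)\le\Delta$.

Otherwise $p_0-q_0\ge(1-\alpha)d$. Put $q_1=\max(q_0,q-\eta)$ and $p_1=\min(p_0,p+\eta)$. These lie within $\eta$ of $q$ and $p$ respectively, and

$$p_1-q_1=\min\{p_0-q_0,\ p_0-q+\eta,\ p+\eta-q_0,\ d+2\eta\}\ge(1-\alpha)d.$$

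Since $[q_1,p_1]\subset[q_0,p_0]$, Lemma 1 gives

$$(1-\alpha)^4\,\mathrm{kl}(q\|p)\le\mathrm{kl}(q_1\|p_1)\le\mathrm{kl}(q_0\|p_0)\le\Delta.$$

In either case (a) follows.

For (b), take the least $\lambda$ with $\eta\le\alpha^2/(2C_1^2)$. Pinsker's inequality gives $p_0-q_0\le\sqrt{\Delta/2}$, so $R-R_S\le(1+\alpha)\sqrt{\Delta/2}$.

For (c), take $\lambda=\lceil\log(e/\tau)\rceil$. Then $q_0\le2\tau$ and $\Delta\le C\Delta_*$. As in (5), $p_0-q_0\le2\sqrt{2\tau\Delta}+\Delta$. It remains to use $\eta\le\tau\le R_S+\Delta_*$. ∎

For $M=2$, part (c) reduces to the bound of Larsen and Schalburg (2025), with an offset allowed.

## 5. Lower Bounds

In this Section $F$ is infinite-dimensional. Inputs are arranged in a table, and each class is given one pattern of columns together with many rows. It causes errors exactly where these meet. A row costs about one unit of squared norm, while the cost of the pattern is shared by all the rows of the class. Each row can then choose, among many classes, one whose pattern contains unusually few of its training points.

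Grouping rows by a common pattern goes back to Lupanov (1956), and the choice among random patterns follows the covering argument of Shannon (1959). A related logarithmic gain for unions of sets, without margins, is due to Eisenstat and Angluin (2007).

### 5.1 A Single Row

**Definition 4 (Rows and Patterns)** *A row is a set of $LT$ atoms of $P$ of equal mass, divided into $L$ blocks of size $T$. Its total mass is written $n/N$, where $n$ need not be an integer. Given $1\le j<T$, a pattern consists of $j$ atoms from each block. Put $s=j/T$. Given $0\le t<s$, a pattern is sparse if it contains at most $tn$ training points, counted with multiplicity.*

For $0<\alpha\le1$ define

$$t'=\max\{0,\,t-\alpha(s-t)\},\qquad I=n\,\mathrm{kl}(t'\|s),\qquad\chi=\frac{n(s-t')^2}{V(s)}. \tag{9}$$

By (3), $I\le\chi\le2I/(1-s)$.

**Lemma 5** *Let $\Omega=e^{\chi^2/(2L)}-1$. If $L=j=1$, one may instead take $\Omega=se^\chi$. With probability at least*

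$$1-4\Omega-\frac{24}{\alpha^2(1-s)I},$$

*the fraction of patterns which are sparse is at least $\frac14e^{-(1+\alpha)I}$.*

**Proof of Lemma 5**
We use the second moment method with a change of measure. For a pattern $U$, let $\gamma_U=1-(s-t')(1_U-s)/V(s)$ on the row and $\gamma_U=1$ elsewhere. On the row it equals $t'/s$ in $U$ and $(1-t')/(1-s)$ outside $U$. It is thus the density with respect to $P$ of a distribution $P_U$, and $P_U(U)=t'n/N$.

Put $X_U=\prod_{i\le N}\gamma_U(z_i)$, and let $Y$ be the average of $X_U$ over all patterns. Then $\mathbb EY=1$. For two patterns,

$$P(\gamma_U\gamma_{U'})=1+\frac\chi Nc(U,U'),\qquad c(U,U')=\frac{|U\cap U'|/(LT)-s^2}{V(s)}.$$

Hence $\mathbb EY^2\le\mathbb Ee^{\chi c(U,U')}$, where $U$ and $U'$ are independent and uniform. The variable $c(U,U')$ is an average of $L$ independent centred variables in $[-1,1]$, so Hoeffding's lemma gives $\operatorname{Var}Y\le e^{\chi^2/(2L)}-1$. If $L=j=1$, it equals $1$ with probability $s$ and is otherwise negative, so $\operatorname{Var}Y\le se^\chi$. In both cases $\Pr(Y<1/2)\le4\Omega$.

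Let $F_U$ be the event that $U$ is not sparse or that $X_U>e^{(1+\alpha)I}$. Suppose for the moment that the sample is drawn from $P_U$.

- If $t'=0$, then $U$ is almost surely sparse. Otherwise $t-t'\ge\alpha(s-t')/2$, and the number of points in $U$ has mean $t'n$ and variance at most $sn$. By Chebyshev's inequality, $U$ fails to be sparse with probability at most $4/(\alpha^2(1-s)\chi)$.
- The variable $\log X_U$ has mean $I$. Its variance is at most $\chi$, because $y\log^2y\le(y-1)^2$. It exceeds $(1+\alpha)I$ with probability at most $\chi/(\alpha I)^2$.

Together these give $P_U^N(F_U)\le6/(\alpha^2(1-s)I)$.

Return to sampling from $P$, and let $Y'$ be the average of $X_U1_{F_U}$. Its expectation is the average of $P_U^N(F_U)$, so $\Pr(Y'>1/4)\le24/(\alpha^2(1-s)I)$. With the stated probability, therefore, $Y-Y'\ge1/4$. Only sparse patterns contribute to $Y-Y'$, and each contributing value of $X_U$ is at most $e^{(1+\alpha)I}$. ∎

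### 5.2 Attaining the Class Entropy Term

For a profile with sum $K\ge1$, let $\mathcal E^\circ$ be the part of the sum $\mathcal E$ which comes from classes with

$$k_\theta\ge\max\{1,\ \log^3(K/k_\theta)\}.$$

**Theorem 2 (Matching Lower Bound)** *For each $0<\zeta\le1/2$ there is an $H_0$ with the following property. Let $(k_\theta)$ be any profile with sum $K\ge1$ and $\mathcal E^\circ\ge H_0K$. Suppose that $0\le q<p\le1-\zeta$ and*

$$N\,\mathrm{kl}(q\|p)\le(1-\zeta)\mathcal E^\circ.$$

*Then there is a finitely supported $P$ such that, with probability at least $1-\zeta$, some score system with this profile has $R_S\le q$ and $R=p$.*

**Proof of Theorem 2**
We may assume that $N\,\mathrm{kl}(q\|p)\ge\mathcal E^\circ/4$. To arrange this, first decrease $q$, which strengthens the conclusion. If $q$ reaches zero, double $N$ as often as necessary. A classifier without margin violations on the larger sample has none on the original one.

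Choose $\alpha$ small in terms of $\zeta$, then $h_0$ large in terms of both, and finally $H_0$ large in terms of all three.

*Parameters of a row.* Put

$$j=\lceil1/\alpha\rceil,\quad T=\Big\lfloor\frac j{(1+5\alpha)p}\Big\rfloor,\quad s=j/T,\quad\mu=p/s,\quad t=q/\mu.$$

Then $1+5\alpha\le1/\mu\le1+7\alpha$ and $s\le1-\zeta/2$. Take $t'$ from (9) and put $\kappa=\mathrm{kl}(t'\|s)$.

Both $|q-t'|$ and $|p-s|$ are at most $8\alpha s\le(16\alpha/\zeta)V(s)$, and $p-q\ge(1-8\alpha)(s-t')$. Apply Lemma 1 to the pair $(t',s)$, with parameter $4\sqrt{\alpha/\zeta}$. This gives $\mathrm{kl}(q\|p)\ge(1-4\sqrt{\alpha/\zeta})^4\kappa$. In the other direction, joint convexity gives $\mu\kappa\ge\mu\,\mathrm{kl}(t\|s)\ge\mathrm{kl}(q\|p)$. For small $\alpha$, therefore,

$$\mathcal E^\circ/4\le N\mu\kappa\le(1-\zeta/2)\mathcal E^\circ. \tag{10}$$

*Levels.* Reserve one class $\theta_0$ as the label of every input. Write $\ell_\theta=\log(K/k_\theta)$. Call $\theta\ne\theta_0$ *active* if it is counted in $\mathcal E^\circ$ and $(1-2\alpha)\ell_\theta\ge h_0$.

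The *levels* are the numbers $h_0(1+\alpha)^i$ for $i\ge0$. For an active class, let $h_\theta$ be the largest level not exceeding $(1-2\alpha)\ell_\theta$, and put $m_\theta=\lfloor(1-5\alpha)k_\theta\rfloor$. Then $h_\theta\ge(1-3\alpha)\ell_\theta$. Also $k_\theta\ge h_\theta^3\ge h_0^3$, so $m_\theta\ge\max\{(1-6\alpha)k_\theta,\,1/\alpha\}$.

The other classes contribute at most $(1+2h_0)K\le\alpha\mathcal E^\circ$ to $\mathcal E^\circ$. Hence

$$Z=\sum_{\theta\text{ active}}m_\theta h_\theta\quad\text{satisfies}\quad(1-10\alpha)\mathcal E^\circ\le Z\le\mathcal E^\circ. \tag{11}$$

*The distribution.* For each level $h$ used by an active class, put $m(h)=\sum_{\theta:h_\theta=h}m_\theta$. Form a table with

$$\nu_h=\big\lceil(1+2\alpha)\big(m(h)+4Ke^{-\alpha h}\big)\big\rceil$$

rows, each of mass $\mu h/Z$. Its columns form $L_h=\lceil h^{5/2}\rceil$ blocks of size $T$.

For large $h_0$, the sum of $he^{-\alpha h}$ over all levels is at most one. Thus $\sum_hh\nu_h\le(1+3\alpha)Z+8K\le(1+4\alpha)Z$, and the tables have total mass at most $\mu(1+4\alpha)\le1$. Place the remaining mass at $x=0$.

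Take orthonormal vectors $e_a$ and $e'_c$, one for every row and every column of every table. The atom in row $a$ and column $c$ is the unit vector

$$x_{a,c}=\sqrt{1-\alpha}\,e_a+\sqrt\alpha\,e'_c.$$

*Assigning rows to classes.* By (10) and (11), a row at level $h$ has $I=N\mu\kappa h/Z\in[h/4,h]$, and so $\chi\le4h/\zeta$. Call the row *regular* if at least a fraction $\frac14e^{-(1+\alpha)h}$ of its patterns are sparse. By Lemma 5 it fails to be regular with probability at most $C'h^{-1/2}$, where $C'$ depends only on $\alpha$ and $\zeta$.

By Markov's inequality, the probability that some table has more than a fraction $\alpha$ of irregular rows is at most $\sum_hC'h^{-1/2}/\alpha$. The levels grow geometrically, so this is at most $\zeta$ for large $h_0$. Outside this event, table $h$ has at least $m(h)+4Ke^{-\alpha h}$ regular rows.

Take the active classes of level $h$ in turn, giving $m_\theta$ rows to class $\theta$. At each stage at least $4Ke^{-\alpha h}$ regular rows are unassigned. By averaging, some pattern of columns $U_\theta$ is sparse in at least

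$$Ke^{-(1+2\alpha)h}\ge Ke^{-\ell_\theta}=k_\theta\ge m_\theta$$

of these rows. Assign a set $\mathcal S_\theta$ of exactly $m_\theta$ such rows to $\theta$.

*The classifier.* Give $\theta_0$ the constant score $0$, and give the other inactive classes the constant score $-1$. For an active class put

$$u_\theta=(1+\alpha)\Big(\frac1{\sqrt{1-\alpha}}\sum_{a\in\mathcal S_\theta}e_a+\frac1{\sqrt\alpha}\sum_{c\in U_\theta}e'_c\Big),\qquad b_\theta=-2-\alpha.$$

Since $|U_\theta|=jL_{h_\theta}\le\alpha^2h_\theta^3\le\alpha^2k_\theta$ for large $h_0$,

$$\|u_\theta\|^2\le(1+\alpha)^2\Big(\frac{1-5\alpha}{1-\alpha}+\alpha\Big)k_\theta\le k_\theta.$$

Adding components orthogonal to the support of $P$ makes the profile exactly $(k_\theta)$.

The score of an active class is $\alpha$ on $\mathcal S_\theta\times U_\theta$ and at most $-1$ elsewhere on the support. The errors and the margin violations are therefore both exactly the union of these disjoint rectangles. It follows that

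$$R=\sum_\theta m_\theta s\,\frac{\mu h_\theta}Z=s\mu=p,\qquad R_S\le\sum_\theta m_\theta t\,\frac{\mu h_\theta}Z=t\mu=q.\qquad∎$$

### 5.3 Small Risks

The term $K\log(1/p)$ in Theorem 1(a) is already needed for two classes. This is essentially the lower bound of Grønlund et al. (2020). The form required here follows quickly from Lemma 5.

**Lemma 6** *For each $\zeta\in(0,1)$ there is a $p_*>0$ with the following property. Suppose that $K\ge4$, $0\le q<p\le p_*$ and $N\,\mathrm{kl}(q\|p)\le K\log(1/p)/256$. Then for some $P$, with probability at least $1-\zeta$, a score system with $\sum_\theta k_\theta\le K$ has $R_S\le q$ and $R=p$.*

**Proof of Lemma 6**
As before, assume that $N\,\mathrm{kl}(q\|p)\ge K\log(1/p)/512$. Take $m=\lfloor K/4\rfloor$, $L=j=\alpha=1$ and $T=\lfloor1/(2p)\rfloor$. For $p\le1/6$ this gives $2p\le s\le3p$. Put $\mu=p/s$ and $t=q/\mu$.

Use $2m$ rows of mass $\mu/m$ with orthonormal atoms, and place the remaining mass at zero. All inputs have the same label. By convexity and (3),

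$$I\ge\frac{N\,\mathrm{kl}(q\|p)}m\ge\frac{\log(1/p)}{128},\qquad\chi\le\frac{8N(p-q)^2}{mp}\le\frac{16N\,\mathrm{kl}(q\|p)}m\le\frac{\log(1/p)}2.$$

Thus $\Omega\le3\sqrt p$, and the failure probability in Lemma 5 tends to zero with $p$. By Markov's inequality, for small $p_*$, at least $m$ rows contain a sparse atom with probability at least $1-\zeta$.

Choose one such atom in each of $m$ rows. Give one competing class the offset $-1$ and a weight equal to twice the sum of these atoms. Give the true class the score $0$ and all others the score $-1$. The squared norm is $4m\le K$, while $R=s\mu=p$ and $R_S\le t\mu=q$. ∎

### 5.4 Summary of the Bounds

Fix $\delta\in(0,1)$ and a family $\mathcal F$ of score systems. Let $\mathcal G$ be the infimum of the numbers $G$ such that, for every $P$, with probability at least $1-\delta$, all members of $\mathcal F$ have $R-R_S\le G$. Similarly, let $\mathcal R(q)$ be the best such bound on $R$ among the members with $R_S\le q$.

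**Theorem 3 (Exact Worst-Case Risk)** *Consider a sequence of families of one of the following kinds, with arbitrary sample sizes $N$:*

- *all score systems with $\sum_\theta k_\theta\le K$, in which case put $E=K\log M_*$;*
- *all score systems with a prescribed profile, where $\mathcal E^\circ/\mathcal E\to1$, in which case put $E=\mathcal E$.*

*Suppose that $E/K\to\infty$.*

*(a) If $E/N\to0$, then $\mathcal G=(1+o(1))\sqrt{E/(2N)}$.*

*(b) Let $q\in[0,1)$, which may vary, and let $\bar p>q$ solve $\mathrm{kl}(q\|\bar p)=E/N$. If $\limsup\bar p<1$ and $\log(1/\bar p)=o(E/K)$, then*

$$\mathcal R(q)-q=(1+o(1))(\bar p-q).$$

**Proof of Theorem 3**
In both cases every member has $\mathcal E\le E$. The family also contains all score systems with some profile for which $\mathcal E^\circ=(1-o(1))E$. In the first case this profile shares $K$ equally among $M'=\min\{M,\lfloor K/\log^3K\rfloor\}$ classes, so that $\mathcal E^\circ=K\log M'$ and $\log M'\sim\log M_*$.

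Fix a small $\zeta<1-\delta$. For (a), Theorem 1(b) gives the upper bound. For the lower bound take $q=1/2$ and $p=q+(1-\zeta)\sqrt{E/(2N)}$. Then $N\,\mathrm{kl}(q\|p)\sim(1-\zeta)^2E$, so Theorem 2 eventually applies.

For (b), put $p_\pm=q+(1\pm2\zeta)(\bar p-q)$. For small $\zeta$ these are eventually at most $1-\zeta$. By convexity,

$$N\,\mathrm{kl}(q\|p_-)\le(1-2\zeta)E,\qquad N\,\mathrm{kl}(q\|p_+)\ge(1+2\zeta)E.$$

Theorem 2 eventually gives $\mathcal R(q)\ge p_-$. At $p=p_+$ the right-hand side of Theorem 1(a) is at most $(1+\zeta+o(1))E$, so eventually $\mathcal R(q)\le p_+$. In both parts, let $\zeta\to0$. ∎

For smaller risks the order is still determined. Let $K\ge4$ and $q<p\le p_*$, and fix the confidence levels. Theorem 1(a) rules out $R_S\le q$ together with $R\ge p$ once $N\,\mathrm{kl}(q\|p)$ exceeds a constant multiple of

$$K\log(M_*/p).$$

Below a smaller constant multiple, this pair of inequalities is attained. This follows from Theorem 2 when $M_*$ is large and exceeds $1/p$, and from Lemma 6 otherwise.

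## 6. Examples

**A fixed empirical margin risk.** Fix $q\in(0,1)$, and let $M_*\to\infty$ and $K\log M_*/N\to0$. Theorem 3(b) and equation (3) give

$$\mathcal R(q)=q+(1+o(1))\sqrt{\frac{2q(1-q)K\log M_*}N}.$$

This holds however quickly $N$ grows.

**No margin violations.** If $M_*\to\infty$ and $N\sim\beta K\log M_*$ for a fixed $\beta>0$, then $\mathcal R(0)\to1-e^{-1/\beta}$. The threshold sample size for guaranteeing a risk below one half is thus $(1+o(1))K\log_2M_*$.

**Unequal classes.** Number the classes $1,\dots,M$, and suppose that $k_i$ is proportional to $1/i$, with every $k_i\ge\log^3K$. As $M\to\infty$ we have $\mathcal E^\circ=\mathcal E\sim\frac12K\log M$, so the sample size needed for a given small gap is asymptotically half that for equal classes. If instead $k_i$ is proportional to $1/i^2$, then $\mathcal E\le CK$. Theorem 1(b) then gives a gap of order $\sqrt{K/N}$ for any number of classes.

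## 7. Conclusion

The factor $\log N$ in (1) has been replaced by the entropy of the class norms, with no restriction on the offsets. As this entropy grows, the new term is exact to leading order. This holds for norm balls, and for every profile whose entropy is carried by classes with $k_\theta\ge\log^3(K/k_\theta)$.

Two questions remain open. When $\log(1/R)$ is comparable with $\log M_*$, the results determine the order of the worst-case risk but not its constant. For profiles dominated by classes of smaller norm, Theorem 1 applies but no matching lower bound has been proved here.
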